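# Eigenstate Thermalization from Finitely Many Gaussian Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of eigenstate thermalization of Helbig, Hofmann, Thomale, and Greiter models the coupling between a small system and its bath by independent Gaussian entries, and appeals to self averaging to dispense with the randomness. We ask what survives if the coupling is Gaussian only in its joint moments up to order $k$. We work in the bulk of an energy shell of fixed width and dimension $N$, on which all variances are of order $1/N$. For $k\le c\log N$, we construct such couplings with $\lfloor Ne^{-Ck}\rfloor$ exact product eigenstates. For $k\le cN$, we construct couplings whose eigenstates miss the thermal prediction by at least $c(k+\log N)^{-1/2}$ in root mean square. Conversely, for $k\le N^{1/6}$, every such coupling has on average at most $CNe^{-ck\varepsilon^2}$ eigenstates which miss it by $\varepsilon$. In this setting, the order needed to guarantee that every eigenstate is thermal to a small fixed tolerance is hence $\Theta(\log N)$. The accuracy $N^{-1/2}$ of the Gaussian theory requires an order at least proportional to $N$.

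## 1. Introduction

Suppose we are handed the matrix $X$ which couples a spin to a large bath, and we test it for randomness. We histogram its entries, measure their variances, and go on to correlations among three, four, and up to $k$ of them. Every test agrees with independent Gaussians. May we conclude that the spin looks thermal in each eigenstate, as the eigenstate thermalization hypothesis (ETH) [2] asserts?

The question arises from the work of Helbig, Hofmann, Thomale, and Greiter [1]. They find numerically that a local spin coupling has Gaussian entries with a smooth variance profile, and replace it by a band matrix with independent entries. They obtain a canonical reduced density matrix, with off-diagonal elements of order $N^{-1/2}$. They further argue that self averaging makes the statistical assumption unnecessary in large systems.

For independent entries, the accuracy $N^{-1/2+o(1)}$ is a theorem of Cipolloni, Erdős, and Schröder [3], which Erdős and Riabov [4] extended to variance profiles. The matrix elements of local operators, however, are correlated [5]. In this work, we quantify how far independence can be relaxed.

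Let the system S have fixed dimension $N_S\ge2$, let the bath B have dimension $N_B$, and put $N=N_SN_B$. The Hamiltonian is $H=A+X$, where $A=H_S+H_B$ is diagonal in the product basis, with entries $a_x$. In the *Gaussian model*, the entries of $X$ are centered Gaussians, independent up to Hermiticity, real on the diagonal and circular off it, with $\mathbb E|X_{xy}|^2=s_{xy}$. We assume throughout that

$$
|a_x|\le C,\qquad c/N\le s_{xy}\le C/N. \tag{1}
$$

This covers the band model of [1] with all $\sigma_{\mu\nu}>0$, at any fixed coupling strength, when the bath is restricted to a shell of fixed width and $N_B\to\infty$ at fixed profile.

The prediction of [1] comes from the Casati–Girko equation [6] for a diagonal matrix $\mathcal R$,

$$
\mathcal R_x(z)=\frac1{z-a_x-\sum_ys_{xy}\mathcal R_y(z)},\qquad \operatorname{Im}\mathcal R_x>0\ \text{ for }\operatorname{Im}z<0. \tag{2}
$$

Writing $\operatorname{tr}$ for the normalized trace, the predicted eigenvalue density and reduced density matrix are

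$$
\rho(\lambda)=\frac1\pi\operatorname{tr}\operatorname{Im}\mathcal R(\lambda-i0),\qquad
\hat\rho^S(\lambda)=\frac{\operatorname{Tr}_B\operatorname{Im}\mathcal R(\lambda-i0)}{\pi N\rho(\lambda)}.
$$

We fix a bulk interval $I$, that is, an interval of fixed length on which $\rho\ge c$. We also fix any unit vector $\varphi$ of S, and put $\Pi=|\varphi\rangle\langle\varphi|\otimes1$ and $p(\lambda)=\langle\varphi|\hat\rho^S(\lambda)|\varphi\rangle$. The deviation of an eigenstate $\psi_n$ with energy $\lambda_n\in I$ is

$$
\delta_n=\langle\psi_n|\Pi|\psi_n\rangle-p(\lambda_n).
$$

For a single spin and $\varphi=(|1\rangle+|2\rangle)/\sqrt2$, this is the real part of the off-diagonal element of the reduced density matrix.

We call a random Hermitian $X$ *Gaussian to order $k$* if every polynomial of degree at most $k$ in its entries has exactly the same expectation as in the Gaussian model. In other words, Wick's rule holds up to order $k$. Below, $N$ is large, $k\ge1$, and the positive constants $c,C$ depend only on $N_S$ and on the constants in (1) and in the definition of $I$. We prove:

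1. **Theorem 1 (product eigenstates).** *Let $k\le c\log N$, and prescribe any $\ell\le Ne^{-Ck}$ energies in $I$. There is a coupling, Gaussian to order $k$, such that with probability at least $1-N^{-1/2}$, $H$ has $\ell$ orthonormal eigenstates of the form $\varphi\otimes b_j$ at exactly these energies. Each of them has $\delta_n\ge c$.*

2. **Theorem 2 (fluctuations).** *Let $k\le cN$. There is a coupling, Gaussian to order $k$, such that $H$ has almost surely a nondegenerate spectrum and*
$$
\mathbb E\,\frac1N\sum_{\lambda_n\in I}\delta_n^2\ \ge\ \frac c{k+\log N}.
$$

3. **Theorem 3 (converse).** *Let $k\le N^{1/6}$. For every coupling which is Gaussian to order $k$, every choice of orthonormal eigenbasis, and every $\varepsilon>0$,*
$$
\mathbb E\,\#\{n:\lambda_n\in I,\ |\delta_n|\ge\varepsilon\}\ \le\ CNe^{-ck\varepsilon^2}.
$$

By Theorem 3, all $|\delta_n|$ are at most $C\sqrt{(\log N)/k}$ with high probability, and their mean square is at most $C/k$. Theorem 1 is hence optimal, up to constants, in both the range of $k$ and the exponent. Theorem 2 is optimal up to a constant factor for $\log N\le k\le N^{1/6}$. Since $\log N$ is the entropy of the shell, the order of Wick's rule which guarantees ETH is linear in the entropy. The order needed to guarantee the accuracy stated in [1] is exponential in it.

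The closest earlier constructions known to us are the following. Shiraishi and Mori [7] embed nonthermal eigenstates by means of projectors, without prescribing the statistics of the coupling. The dependence of ETH on the choice of eigenbasis, which we exploit for Theorem 2, is studied in [8]. Concentration and entanglement bounds are known for state and unitary designs [9]. There the moments of the state or the unitary are prescribed, whereas we prescribe those of the Hamiltonian, whose eigenvectors are not polynomials in its entries. We know of no earlier bounds of the above kind, even for the Gaussian unitary ensemble (GUE).

Sections 2 and 3 supply the tools, and Sec. 4 proves the theorems. Three lemmas are proved in the appendices.

## 2. Consistency requirements

A coupling which is Gaussian to order $k$ passes the low-order tests which motivate the Gaussian model. For a polynomial $f$ of degree at most $k/2$ and any fixed matrix $O$, the mean and variance of $\operatorname{Tr}(Of(H))$ take their Gaussian values. The low moments of the eigenvalue density and of the overlap curves of [1] hence agree with the Gaussian model, and self average equally well. So do the low moments of any histogram of entries.

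To build such couplings, we choose the unit of energy so that $s_{xy}\ge1/N$. The Gaussian model then splits as

$$
H=D+W, \tag{3}
$$

where $W$ is a GUE matrix with $\mathbb E|W_{xy}|^2=1/N$, and $D-A$ is an independent Gaussian matrix with variances $s_{xy}-1/N$. We use the standard facts that $\|D\|,\|W\|\le C$ outside an event of probability $e^{-cN}$, and that $\mathbb E\|H\|^j\le C^j$ for $j\le N$. All selections made below can be made measurably.

The next lemma shows that it suffices to match moments to exponential accuracy in $k$. It is a Gaussian version of an argument of O'Donnell and Zhao [10]. Let $\gamma$ be the law of $H$ in the Gaussian model, and let $\|q\|_s$ be the $L^s(\gamma)$ norm.

**Lemma 1.** *Suppose a law $\nu$ satisfies $|\mathbb E_\nu q-\mathbb E_\gamma q|\le3^{-k}\|q\|_2$ for all real polynomials $q$ of degree at most $k$. Then there is a law $\nu'$, absolutely continuous with respect to $\gamma$, such that $\frac12(\nu+\nu')$ has the same moments as $\gamma$ up to order $k$.*

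*Proof.* Hypercontractivity gives $\|q\|_4\le3^{k/2}\|q\|_2$, so Hölder's inequality yields $\|q\|_2\le3^k\|q\|_1$. By the Hahn–Banach theorem, $\mathbb E_\nu q-\mathbb E_\gamma q=\mathbb E_\gamma[\phi q]$ for some function $|\phi|\le1$. The case $q=1$ shows $\mathbb E_\gamma\phi=0$. Take $\nu'=(1-\phi)\gamma$. ∎

## 3. Energy windows in random matrix theory

This section concerns the Gaussian model. We show that every state confined to an energy window of width $\eta$ is thermal up to $O(\sqrt\eta)$.

We use two results from the literature. First, under (1), the solution of (2) is Lipschitz on $I-i[0,c]$, uniformly in $N$, and satisfies $c\le\operatorname{Im}\mathcal R_x\le|\mathcal R_x|\le C$ there [11]. In particular, $p$ is Lipschitz and $p\le1-c$ on $I$.

Second, let $M=M_0+\sum g_\alpha M_\alpha$ be a Hermitian matrix of dimension $N$ or $2N$, with independent standard Gaussians $g_\alpha$. Suppose that $\|\sum M_\alpha^2\|\le C$ and that the covariance matrix of the entries has norm at most $C/N$. Define $M_{\rm free}$ by replacing the $g_\alpha$ with free semicircular operators, with trace $\tau$. Bandeira, Boedihardjo, and van Handel [12, Theorems 2.8 and 2.1] show that

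$$
\big\|\mathbb E(z-M)^{-1}-(\mathrm{id}\otimes\tau)(z-M_{\rm free})^{-1}\big\|\le\frac C{N|\operatorname{Im}z|^5}, \tag{4}
$$

and that with probability at least $1-e^{-t^2}$,

$$
\operatorname{sp}M\subset\operatorname{sp}M_{\rm free}+C\big(N^{-1/4}(\log N)^{3/4}+tN^{-1/2}\big)[-1,1]. \tag{5}
$$

For $M=H$, the free resolvent in (4) is $\mathcal R(z)$. By [12, Corollary 2.9] and Gaussian concentration, a fixed interval $J\subset I$ contains $N\int_J\rho+o(N)$ eigenvalues with probability $1-o(1)$.

**Lemma 2.** *Let $\lambda\in I$, $N^{-1/6}\le\eta\le c$, and $Y_0=(H-\lambda)^2+\eta^2$. Then $\mathbb E\operatorname{tr}Y_0^{-1}\le C/\eta$. Outside an event of probability $e^{-cN\eta^2}$,*

$$
\pm(O-o)\le C_1\eta^{-3/2}\,Y_0 \tag{6}
$$

*holds for $O=\Pi$ with $o=p(\lambda)$, and for $O=D$ with some real $o$.*

*Proof.* Put $z=\lambda-i\eta$. The first claim follows from (4), since $\eta Y_0^{-1}=\operatorname{Im}(z-H)^{-1}$.

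*Conditioning on $D$.* For fixed $D$ with $\|D\|\le C$, the free resolvent of $D+W$ is the normal matrix

$$
R=(z-D-\mathcal G)^{-1},\qquad\mathcal G=\operatorname{tr}R.
$$

The error in (4) is $O(\eta)$, with or without the conditioning. For $O=1$ or $\Pi$, the function $\mathbb E_W\operatorname{tr}(O(z-H)^{-1})$ is $C/(N\eta^2)$-Lipschitz in the standardized entries of $D$. It is hence within $\eta$ of its mean outside probability $Ce^{-cN^2\eta^6}\le Ce^{-cN}$.

We may thus assume $\operatorname{tr}(OR)=\operatorname{tr}(O\mathcal R(z))+O(\eta)$ for these two matrices. Then $\operatorname{Im}\mathcal G\ge c$. For $O=\Pi$ or $D$ we define

$$
o=\operatorname{tr}(O\operatorname{Im}R)/\operatorname{Im}\mathcal G .
$$

For $O=\Pi$ this equals $p(\lambda)+O(\eta)$, and the difference can be absorbed in (6). From $\operatorname{Im}R=(\eta+\operatorname{Im}\mathcal G)RR^*$ we obtain

$$
\operatorname{tr}RR^*\le1,\qquad\operatorname{tr}\big((O-o)RR^*\big)=0,\qquad
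\operatorname{Re}(1-\operatorname{tr}R^2)\ge2\operatorname{tr}(\operatorname{Im}R)^2\ge c. \tag{7}
$$

*The free model.* Write each semicircular operator as the sum of a creation and an annihilation operator on the full Fock space. Then $H_{\rm free}=D+L+L^*$, where $L^*ML=\operatorname{tr}M$ for every $N\times N$ matrix $M$. With $(z_+,R_+)=(z,R)$ and $(z_-,R_-)=(\bar z,R^*)$, multiplying out gives

$$
z_\pm-H_{\rm free}=(1-J_\pm^*)(R_\pm^{-1}-L),\qquad J_\pm=R_\pm^*L .
$$

By (7), the $J_\pm$ are contractions. For a unit vector $v$, put $w_\pm=(R_\pm^{-1}-L)v$ and $\zeta=\|(z_\pm-H_{\rm free})v\|\ge\eta$. Then $\|w_\pm\|\le C$, and

$$
\|w_\pm-J_\pm w_\pm\|^2\le2\operatorname{Re}\langle w_\pm,(1-J_\pm^*)w_\pm\rangle\le C\zeta .
$$

Replacing each $w$ by $Jw$, we find for $\|M\|\le C$ and any signs $\sigma,\sigma'$

$$
\langle w_\sigma,Mw_{\sigma'}\rangle=\operatorname{tr}(R_\sigma MR_{\sigma'}^*)\,\langle w_\sigma,w_{\sigma'}\rangle+O(\sqrt\zeta).
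$$

The choice $M=1$ and (7) give $\langle w_+,w_-\rangle=O(\sqrt\zeta)$. The choice $M=O-o$ then shows that all four matrix elements of $O-o$ are $O(\sqrt\zeta)$. Since $w_--w_+=2i(\eta+\operatorname{Im}\mathcal G)v$,

$$
|\langle v,(O-o)v\rangle|\le C\sqrt\zeta\le C\eta^{-3/2}\zeta^2 .
$$

This is (6) for $H_{\rm free}$.

*Return to finite $N$.* We linearize as in [13]. For $|s|\le c\sqrt\eta$, consider

$$
M_s=\begin{pmatrix}\eta+s(O-o)&H-\lambda\\H-\lambda&-\eta\end{pmatrix},
$$

whose Schur complement is $Y_0/\eta+s(O-o)$. In the free model this complement is at least $Y_0/2\eta$, so block inversion gives $\|M_{s,\rm free}^{-1}\|\le C/\eta$.

We apply (5) with $t=c\eta\sqrt N$ on a grid of values of $s$ with spacing $c\eta$. Outside probability $e^{-cN\eta^2}$, $M_s$ is then invertible for all $|s|\le c\sqrt\eta$. The Schur complement is positive at $s=0$ and never singular, so it stays positive. This proves (6). ∎

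## 4. Analytical results

### 4.1 Product eigenstates

We reduce Theorem 1 to planting common eigenvectors in a bounded number of GUE matrices. Appendix A shows that this can be done without changing the trace of any short product.

**Lemma 3.** *Let $\mathbf W=(W_0,\dots,W_\kappa)$ be independent $m\times m$ GUE matrices with variance $1/m$, where $\kappa$ is bounded. Let $k\le c\log m$ and $\ell\le me^{-Ck}$, and let $Y_0,\dots,Y_\kappa$ be Hermitian $\ell\times\ell$ matrices of bounded norm. With probability at least $1-m^{-3/4}$, there are Hermitian matrices $W_j'=Y_j\oplus W_j''$ of size $m$ such that*

$$
\operatorname{Tr}w(\mathbf W')=\operatorname{Tr}w(\mathbf W)\quad\text{for every word $w$ of length at most $k$.}
$$

*Proof of Theorem 1.* We condition on $D$ in (3), and change nothing unless $\|D\|\le C$.

A Hermitian form on an $n$-dimensional space is a multiple of the identity on some subspace of dimension $\lfloor n/2\rfloor$ [14]. Indeed, pair the $j$th lowest eigenvector with the $j$th highest, and choose in each of these planes a unit vector whose expectation value is a fixed median eigenvalue.

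We apply this first to $D$ on $\varphi\otimes\mathbb C^{N_B}$, and then to $D^2$ on the resulting subspace. We obtain $V\subset\varphi\otimes\mathbb C^{N_B}$ of dimension $m=\lfloor N_B/4\rfloor$, on which $D$ and $D^2$ compress to scalars $d_1$ and $d_2$. On $V$, the map $D-d_1$ is $\sigma=(d_2-d_1^2)^{1/2}$ times an isometry into $V^\perp$.

In a suitable orthonormal basis which depends only on $D$, the block column of $H$ belonging to $V$ therefore has the $m\times m$ blocks

$$
d_1+\sqrt{\tfrac mN}\,W_0,\qquad
\sigma+\sqrt{\tfrac m{2N}}\,(W_1+iW_2),\qquad
\sqrt{\tfrac m{2N}}\,(W_3+iW_4),\quad\dots \tag{8}
$$

Here the last block is truncated if necessary. The $W_j$ are a bounded number of independent GUE matrices, independent of the $V^\perp\times V^\perp$ block of $W$.

Let $E_1,\dots,E_\ell$ be the prescribed energies. We apply Lemma 3 with

$$
Y_0=\sqrt{N/m}\,\operatorname{diag}(E_j-d_1),\qquad Y_1=-\sqrt{2N/m}\,\sigma,\qquad Y_j=0\quad(j\ge2),
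$$

and put $\mathbf W'=\mathbf W$ on its exceptional event. In (8) and in the adjoint block row, we replace each $W_j$ by $uW_j'u^*$, where $u$ is a single independent Haar unitary. Outside the exceptional events, (8) shows that the first $\ell$ columns of $u$ are eigenvectors with energies $E_1,\dots,E_\ell$. They lie in $V$, so they are product states with $\delta_n=1-p(\lambda_n)\ge c$.

It remains to check the moments. Averaging a polynomial of degree at most $k$ over $u$ gives a polynomial which is invariant under simultaneous conjugation. By Schur–Weyl duality, this is a polynomial in the traces of words of length at most $k$. These traces agree for $\mathbf W'$ and $\mathbf W$, and $u\mathbf Wu^*$ has the law of $\mathbf W$. The new coupling is hence Gaussian to order $k$. ∎

### 4.2 Fluctuations of the reduced density matrix

For Theorem 2, we merge the levels in one window into about $K$ multiplets while keeping their first $K$ power sums. In each multiplet we then select the least thermal basis. For unitarily invariant ensembles, matching power sums matches moments, a fact used for unitary designs in [15]. Here $D$ breaks the invariance, and we need the Harish-Chandra–Itzykson–Zuber integral

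$$
\mathcal Z(a,b)=\int_{U(r)}e^{r\operatorname{Tr}(uau^{-1}b)}\,du .
$$

For Hermitian $a,b$, let $\mu_{a,b}$ be the probability measure on $U(r)$ proportional to the integrand.

**Lemma 4.** *For complex $r\times r$ matrices with $\|a\|<1$ and $\|b\|<1/24$, we have $\mathcal Z=e^\Phi$, where $\Phi$ is holomorphic, $\Phi(0,b)=0$, and $|\Phi|\le r^2$.*

For large $r$ and an unspecified radius, this is contained in a preprint of Novak [16]. To keep the argument self-contained, we include a proof in Appendix B, together with that of the next lemma.

**Lemma 5.** *Let $r\ge4$, let $a,b$ be Hermitian with $\|a\|\|b\|\le1/24$, and let $u\sim\mu_{a,b}$. For a traceless Hermitian $O$ with $\|O\|\le1$, put $O_{ij}=(u^*Ou)_{ij}$ and $v_i=\sum_{j\ne i}\mathbb E|O_{ij}|^2$. Then*

$$
\sum_iv_i\ge\tfrac12\operatorname{Tr}O^2,\qquad\mathbb E|O_{ij}|^2\ge c\,v_i^2/r\quad(i\ne j).
$$

The term of degree $j$ in the Taylor expansion of $\Phi$ in $a$ is conjugation invariant, and hence depends on $a$ only through $\operatorname{Tr}a,\dots,\operatorname{Tr}a^j$. By Cauchy's estimate, it is at most $r^2\|a\|^j$. If $\|a\|,\|a'\|\le\frac12$ and the first $K$ power sums of $a$ and $a'$ agree, it follows that

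$$
|\Phi(a,b)-\Phi(a',b)|\le2r^22^{-K}\qquad\text{for all complex }\|b\|<1/24. \tag{9}
$$

*Proof of Theorem 2.* We start from the Gaussian model.

*Step 1: a window.* Let $\lambda$ be the midpoint of $I$, and let $\eta$ be a small constant. Let $Q$ be the spectral subspace of $H$ for $[\lambda-\eta,\lambda+\eta]$, and let $r=\dim Q$. A subscript $Q$ denotes compression to $Q$. We put

$$
b=\frac{2\eta N}r(D_Q-\operatorname{tr}D_Q),\qquad O=\Pi_Q-\operatorname{tr}\Pi_Q .
$$

We claim that for suitable constants $\eta,\theta>0$, with probability $1-o(1)$,

$$
c\eta N\le r\le N_B,\qquad\|b\|\le1/48,\qquad\operatorname{Tr}O^2\ge\theta r. \tag{10}
$$

The first condition holds for small $\eta$, because $c\le\rho\le C$ on $I$. Compressing (6) for $D$ to $Q$ gives $\|b\|\le C\sqrt\eta$ with $C$ independent of $\eta$. This gives the second condition, and we now fix $\eta$.

For the third, condition on $D$ and on the diagonal matrix $\Lambda$ of eigenvalues of $H$, both of bounded norm. The eigenvector matrix $U$ has density proportional to $e^{N\operatorname{Tr}(U\Lambda U^*D)}$, which after normalization is at most $e^{CN^2}$ relative to Haar measure. Under Haar measure, the eigenvalues $x_i\in[0,1]$ of $\Pi_Q$ have the Jacobi density, proportional to

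$$
\prod_ix_i^{N_B-r}(1-x_i)^{N-N_B-r}\prod_{i<j}(x_i-x_j)^2 .
$$

Its integral is at least $e^{-CN^2}$, as we see by confining $x_i$ to $\frac14+[\frac{2i-1}{4r},\frac{2i}{4r}]$. If $\operatorname{Tr}O^2<\theta r$, then $\sum_{i<j}(x_i-x_j)^2<\theta r^2$. The inequality of arithmetic and geometric means then bounds the last product by $(4\theta)^{r(r-1)/2}$. The third condition thus fails with conditional probability at most $e^{CN^2}(4\theta)^{r(r-1)/2}$, which is $o(1)$ for small $\theta$.

*Step 2: merging levels.* Let $\mathcal F$ be generated by $D$, all eigenvalues, and the eigenvectors outside the window. The event (10) belongs to $\mathcal F$. Given $\mathcal F$, in a fixed basis of $Q$,

$$
H=H_0+2\eta\,uau^*,\qquad u\sim\mu_{a,b},
$$

where $H_0$ equals $\lambda$ on $Q$ and $H$ on $Q^\perp$, and $a$ is diagonal with $\|a\|\le\frac12$.

Let $K=\lceil C_2(k+\log N)\rceil$, with $C_2$ chosen in Step 3. Among the real diagonal $a'$ with $\|a'\|\le\frac12$ and the same first $K$ power sums as $a$, choose one which maximizes the next power sum. If $a'$ had $K+1$ distinct entries in $(-\frac12,\frac12)$, the first $K+1$ power sums would have an invertible Vandermonde Jacobian in these entries, contradicting maximality. So $a'$ has at most $K+2$ distinct entries. (This is the argument behind the degree principle [17].)

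On the event (10), we define $H'=H_0+2\eta\,ua'u^*$ with $u\sim\mu_{a',b}$. Elsewhere we put $H'=H$.

*Step 3: the moments.* Assume (10). For a complex matrix $B$, define $\epsilon(B)$ by

$$
\mathbb E\big[e^{\sqrt N\operatorname{Tr}BH'}\,\big|\,\mathcal F\big]=(1+\epsilon(B))\,\mathbb E\big[e^{\sqrt N\operatorname{Tr}BH}\,\big|\,\mathcal F\big]. \tag{11}
$$

With $\tilde b=b+2\eta\sqrt NB_Q/r$, we have

$$
1+\epsilon(B)=\frac{\mathcal Z(a',\tilde b)\,\mathcal Z(a,b)}{\mathcal Z(a,\tilde b)\,\mathcal Z(a',b)} .
$$

By (9) and (10), $\epsilon$ is holomorphic for $\|B\|\le c\sqrt N$, and is bounded there by $\epsilon_0=8N^22^{-K}$.

We use the coordinates of $B$ and $\sqrt NH$ in an orthonormal basis of the Hermitian matrices. Let $\epsilon_j$ be the Taylor term of degree $j\le k$, and let $\Theta_j$ be its symmetric coefficient tensor, with Euclidean norm $|\Theta_j|$. If $B$ has independent standard complex Gaussian coordinates, Cauchy's estimate gives

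$$
j!\,|\Theta_j|^2=\mathbb E|\epsilon_j(B)|^2\le\epsilon_0^2\,\mathbb E\big(\|B\|/c\sqrt N\big)^{2j}\le\epsilon_0^2C^{2j}.
$$

For a polynomial $q$ of degree at most $k$, we apply $q(\partial_B)$ to (11) at $B=0$. This yields

$$
\mathbb E[q(H')-q(H)\,|\,\mathcal F]=\sum_{j\le k}\Theta_j\cdot\mathbb E[\nabla^jq(H)\,|\,\mathcal F].
$$

Given $D$, the coordinates of $\sqrt NH$ are independent Gaussians of variance one. The Hermite expansion therefore gives $\mathbb E|\nabla^jq|^2\le\frac{k!}{(k-j)!}\|q\|_2^2$. Altogether,

$$
|\mathbb Eq(H')-\mathbb Eq(H)|\le\epsilon_0\sum_{j\le k}C^j\binom kj^{1/2}\|q\|_2\le\tfrac12\,3^{-k}\|q\|_2, \tag{12}
$$

provided $C_2$ is large enough.

*Step 4: the eigenbasis.* On the event (10), the columns of $u$ with equal values of $a_i'$ span a multiplet of $H'$. In each multiplet we choose the basis which diagonalizes the compression of $\Pi$.

The sum of $\delta_n^2$ over a multiplet is then the squared Hilbert–Schmidt norm of the compression of $\Pi-p(\lambda_n)$. It is therefore at least the sum of $|O_{ij}|^2$ over pairs $i\ne j$ in that multiplet.

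Let $m_i$ be the size of the multiplet containing $i$, so that $\sum_i1/m_i\le K+2$. Lemma 5, $v_i\le1$, and the Cauchy–Schwarz inequality give

$$
\mathbb E\Big[\sum_{\lambda_n\in I}\delta_n^2\,\Big|\,\mathcal F\Big]\ge\frac cr\sum_i(m_i-1)v_i^2\ge\frac cr\left(\frac{(\theta r/2)^2}{K+2}-r\right)\ge\frac{c'N}K. \tag{13}
$$

The last step uses $k\le cN$ with $c$ small.

*Step 5: splitting and repair.* We keep these eigenvectors and shift their energies by independent amounts, uniform in a tiny interval around zero. The spectrum becomes nondegenerate almost surely. If the interval is short enough, (12) and (13) persist up to factors of two, because the polynomials of degree at most $k$ form a finite-dimensional space and $p$ is Lipschitz.

Lemma 1 now produces a law for $H$ under which $X=H-A$ is exactly Gaussian to order $k$. This law retains a nondegenerate spectrum and at least half of the mean square deviation. ∎

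### 4.3 The converse

*Proof of Theorem 3.* We bound the number of deviating eigenstates by a polynomial of degree at most $k$.

We may assume $\varepsilon\le1$. Put $\eta=(\varepsilon/C_3)^2$ with $C_3\ge12C_1$ large. If $k\eta$ is below a large constant, the claim is trivial, so we assume the opposite. In particular, $\eta\ge N^{-1/6}$.

Fix $\lambda\in I$ and a sign, and put

$$
Y=C_4^{-1}\Big(2Y_0\mp C_1^{-1}\eta^{3/2}\big(\Pi-p(\lambda)\big)\Big),\qquad y_0=\eta^2/C_4 .
$$

For a large constant $C_4$, Lemma 2 shows that in the Gaussian model

$$
Y_0/C_4\le Y\le1 \tag{14}
$$

outside probability $Ce^{-cN^{2/3}}$. For an arbitrary coupling, on the other hand, an eigenstate with $|\lambda_n-\lambda|\le\eta$, $\lambda_n\in I$, and $\pm\delta_n\ge\varepsilon$ satisfies

$$
\langle\psi_n|Y|\psi_n\rangle\le(4-C_3/2C_1)\,y_0\le-2y_0. \tag{15}
$$

Here we have used $|p(\lambda_n)-p(\lambda)|\le C\eta\le\varepsilon/2$.

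Let $d$ be the largest odd integer with $2(d-1)\le k$. Define a polynomial $P$ of degree $d-1$ by

$$
P(\sin^2\vartheta)=\sin^2(d\vartheta)/\sin^2\vartheta .
$$

It is the square of a real polynomial, $P(0)=d^2$, and $P(y)\le1/y$ on $(0,1]$. Since $d\eta$ is large,

$$
\Gamma:=P(-y_0)-d^2=\frac{\sinh^2(d\operatorname{arsinh}\sqrt{y_0})}{y_0}-d^2\ge\eta^{-2}e^{ck\eta}.
$$

All roots of $P$ are positive, so $P(-y)$ has nonnegative coefficients. Hence $P(-y)\ge\Gamma y/y_0$ for $y\ge y_0$, and therefore $P(y)\ge\Gamma(-y/y_0-1)$ for all real $y$.

Every eigenstate satisfying (15) thus has $\langle\psi_n|P(Y)|\psi_n\rangle\ge\Gamma$. As $P(Y)\ge0$, there are at most $\operatorname{Tr}P(Y)/\Gamma$ of them.

Now $\operatorname{Tr}P(Y)$ has degree at most $k$ in $X$, so we may compute its expectation in the Gaussian model. On the event (14), it is at most $C_4\operatorname{Tr}Y_0^{-1}$, whose mean is at most $CN/\eta$. Since $P(y)\le(C+C|y|)^d$, the complementary event contributes at most $NC^ke^{-cN^{2/3}}\le1$, by the Cauchy–Schwarz inequality.

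The expected number of deviating eigenstates in the window is therefore at most $CN\eta\,e^{-ck\eta}$. Summing over both signs and $C/\eta$ windows covering $I$ proves the theorem. ∎

## 5. General applicability of the bounds

The examples exist for every uncoupled spectrum and every variance profile obeying (1), at any fixed coupling strength. They leave the Gaussian calculation of [1] intact. They do show that self averaging of smooth spectral quantities cannot take the place of independence. Exact agreement of all moments up to order $c\log N$ still permits product eigenstates in the bulk, and agreement up to any order $o(N)$ does not imply fluctuations of size $O(N^{-1/2})$.

The results have three limitations. First, the constants depend on the width of the shell and on the coupling strength, and we have not treated a bandwidth which grows with $N$. Second, our couplings are not constructed as local spin operators, so they do not rule out a derivation of ETH which uses locality directly. Third, the levels in Theorem 2 form narrow clusters. We do not know whether the same fluctuations are possible with the level rigidity of the GUE.

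We also leave open the exact order of the worst mean square deviation for $k\ll\log N$ and for $k\gg N^{1/6}$.

## Appendix A: Matching the traces

We prove Lemma 3. The constants here depend on the bounds for $\kappa$ and $\|Y_j\|$. Let $|f|$ be the Euclidean norm of the coefficients of a noncommutative polynomial $f$ in $x_0,\dots,x_\kappa$. There are at most $C^k$ words of length at most $2k$, a fact we use repeatedly. Let $\mathbf s$ be a free semicircular family.

*A typical event.* In the genus expansion of $\mathbb E\operatorname{tr}w(\mathbf W)$, all terms are nonnegative, and they form a subset of the terms for a single matrix. The Harer–Zagier bound [18, Sec. 3.3] hence gives

$$
|\mathbb E\operatorname{tr}w(\mathbf W)-\tau(w(\mathbf s))|\le C^k/m^2
$$

for words of length at most $2k$. The Gaussian Poincaré inequality bounds the variance by $C^k/m^2$. With probability at least $1-m^{-3/4}$, all these traces are thus within $m^{-1/2}$ of their free values, and all $\|W_j\|\le3$. We work on this event.

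Let $\bar{\mathbf W}$ arise by deleting the first $\ell$ rows and columns. Inserting the corresponding projectors one at a time gives, for the same words,

$$
|\operatorname{Tr}w(\bar{\mathbf W})-\operatorname{Tr}w(\mathbf W)|\le C^k\ell. \tag{A1}
$$

*The trace map.* Let $\mathcal C$ be the real space of self-adjoint polynomials of degree at most $k$, without constant term, whose coefficients are invariant under cyclic rotation of words. It suffices to match $\operatorname{Tr}f$ for all $f\in\mathcal C$.

The cyclic derivatives $\partial_jw=\sum_{w=w'x_jw''}w''w'$ preserve self-adjointness. For $f\in\mathcal C$, the operation $f\mapsto\sum_jx_j\partial_jf$ multiplies each homogeneous part by its degree. Therefore $\sum_j|\partial_jf|^2\ge|f|^2$.

Products of Chebyshev polynomials of the second kind, with distinct neighboring variables, are orthonormal for $\tau$. Those of degree at most $k$ have coefficient norm at most $2^k$ and span all polynomials of that degree. Hence $\tau(h(\mathbf s)^*h(\mathbf s))\ge C^{-k}|h|^2$ whenever $\deg h\le k$.

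Define $\Psi:\mathcal C\to\mathcal C^*$ by

$$
\Psi(g)[f]=\frac1m\operatorname{Tr}f\Big(\big(\bar W_j+\partial_jg(\bar{\mathbf W})\big)_j\Big).
$$

Its derivative at zero is the symmetric form $\frac1m\sum_j\operatorname{Tr}\big(\partial_jf(\bar{\mathbf W})\,\partial_jg(\bar{\mathbf W})\big)$. By the preceding estimates, the least eigenvalue of this form is at least

$$
C_5^{-k}-C^k(m^{-1/2}+\ell/m)\ge\tfrac12C_5^{-k},
$$

under our assumptions on $k$ and $\ell$.

For $|g|\le C^{-k}$, the perturbed matrices have norm at most 4, so the second derivative of $\Psi$ is at most $C^k$. By the quantitative inverse function theorem, the image of $\Psi$ contains a ball of radius $C_6^{-k}$ around $\Psi(0)$.

By (A1), the functional $f\mapsto\frac1m\big(\operatorname{Tr}f(\mathbf W)-\operatorname{Tr}f(\mathbf Y)\big)$ lies within $C^k\ell/m$ of $\Psi(0)$. It hence equals some $\Psi(g)$ if the constant in $\ell\le me^{-Ck}$ is large enough. We take $W_j''=\bar W_j+\partial_jg(\bar{\mathbf W})$. ∎

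## Appendix B: The unitary integral

Let $T_\alpha$ be a basis of the Hermitian matrices, orthonormal for $|x|^2=r\operatorname{Tr}x^2$. Then $\sum_\alpha T_\alpha xT_\alpha=\operatorname{tr}x$. Put

$$
h=uau^{-1},\qquad F=r\operatorname{Tr}(hb),\qquad\xi=[b,h],
$$

and define

$$
\mathcal L=\Delta+\mathcal V,\qquad
\Delta f=\sum_\alpha\partial_s^2f(e^{isT_\alpha}u)\big|_{s=0},\qquad
\mathcal Vf=\partial_sf(e^{s\xi}u)\big|_{s=0}.
$$

For Hermitian $a,b$, we have $\mathcal V=\nabla F\cdot\nabla$. Thus $\mathcal L$ generates a reversible diffusion with equilibrium measure $\mu_{a,b}$.

*Proof of Lemma 5.* Direct computation gives

$$
\mathcal LO_{ij}=-2O_{ij}+(u^*[O,\xi]u)_{ij},
$$

$$
r|\nabla O_{ij}|^2=\sum_{l\ne i}|O_{il}|^2+\sum_{l\ne j}|O_{jl}|^2+(O_{ii}-O_{jj})^2 .
$$

We insert these into $\mathbb E|\nabla f|^2=-\mathbb E[\bar f\mathcal Lf]$. Taking $f=O_{ii}$, summing over $i$, and using $\|\xi\|\le1/12$, we find

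$$
\sum_i\mathbb E\,O_{ii}^2\le\Big(\frac1r+\frac1{12}\Big)\operatorname{Tr}O^2 .
$$

This proves the first claim. Taking $f=O_{ij}$ with $i\ne j$, we find

$$
(v_i/r)^2\le\mathbb E|O_{ij}|^2\;\mathbb E|\mathcal LO_{ij}|^2. \tag{B1}
$$

All these functions are invariant under an overall phase, so we may work on $SU(r)$. Its Ricci curvature in our metric is $\frac12$, while the Hessian of $F$ has norm at most $4\|a\|\|b\|\le\frac16$. The Bakry–Émery criterion gives $\operatorname{Var}f\le3\,\mathbb E|\nabla f|^2$.

The function $\mathcal LO_{ij}$ has mean zero and is $C$-Lipschitz in the Hilbert–Schmidt norm of $u$. Hence $\mathbb E|\mathcal LO_{ij}|^2\le C/r$, and (B1) gives the second claim. ∎

*Proof of Lemma 4.* We let $a,b$ be complex and let $u$ range over $GL(r,\mathbb C)$. Let $\Omega$ be the compact set of matrices with all singular values in $[1,3]$. On $\Omega$, $\|\xi\|\le\frac14$.

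*A maximum principle.* Let $f$ be holomorphic and invariant under scalar multiplication of $u$. We claim that $\operatorname{Re}f$ attains its maximum over $\Omega$ at a point where $\operatorname{Re}\mathcal Lf\le0$.

Applying the maximum principle on an annulus to each singular value, we find a maximizer with all singular values in $\{1,3\}$. If they are all equal, rescaling gives an interior maximum, and $f$ is constant. Otherwise we use unitary translations, which commute with $\Delta$ and preserve the bound on $\xi$, to move the maximizer to $\Sigma=\operatorname{diag}(3\cdot1_n,1_{r-n})$ with $0<n<r$.

Define a matrix $G$ and a complex bilinear form $S$ by the derivatives at zero

$$
\partial_sf(e^{sx}\Sigma)=\operatorname{Tr}Gx,\qquad\partial_s\partial_tf(e^{sx}e^{ty}\Sigma)=S(x,y).
$$

Then $S(x,y)-S(y,x)=\operatorname{Tr}G[x,y]$.

Stationarity under left and right unitary multiplication makes both $G$ and $\Sigma^{-1}G\Sigma$ Hermitian, so $G$ is block diagonal. Maximality makes its upper block nonnegative and its lower block nonpositive. By scale invariance, their traces are $\omega$ and $-\omega$ for some $\omega\ge0$. Thus $|\mathcal Vf|\le\omega/2$.

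For $i\le n<j$, let $S_1=S(E_{ij},E_{ji})$ and $S_2=S(E_{ji},E_{ij})$, where the $E_{ij}$ are matrix units. The curves $e^{isT}\Sigma e^{isT}$ stay in $\Omega$ for Hermitian $T$. For $T=E_{ij}+E_{ji}$ and $T=i(E_{ij}-E_{ji})$, the second derivatives of $f$ along them sum to $-\frac{16}3(S_1+3S_2)$. Hence $\operatorname{Re}(S_1+3S_2)\ge0$, or equivalently

$$
\operatorname{Re}(S_1+S_2)\ge\tfrac12(G_{ii}-G_{jj}).
$$

The block diagonal directions contribute nonpositively to $\operatorname{Re}\Delta f$. Therefore

$$
\operatorname{Re}\Delta f\le-\frac1{2r}\sum_{i\le n<j}(G_{ii}-G_{jj})=-\frac\omega2,
$$

which proves the claim.

*The heat flow.* We solve $\partial_tf_t=\mathcal Lf_t$ with $f_0=F$ by the Duhamel series in $\mathcal V$. In this paragraph, the constants may depend on $r$, and are locally uniform in $t,a,b,u$. On $L^2(U(r))$ we have $\|\mathcal Ve^{t\Delta}\|\le Ct^{-1/2}$, so the $j$th term has norm at most $C^{j+1}/\Gamma(1+j/2)$. This term is a polynomial of degree at most $j+1$ in the entries of $h$. By the Peter–Weyl theorem, its value at $u\in GL(r,\mathbb C)$ is at most $C^{j+1}$ times its $L^2$ norm. The series hence converges locally uniformly, and $f_t$ is holomorphic in $(u,a,b)$.

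For real $\alpha$ and $\beta>0$, the claim excludes a maximum of $\operatorname{Re}(e^{i\alpha}f_t)-\beta t$ over $[0,t_0]\times\Omega$ at positive time. Thus, for all $t$,

$$
|f_t(1)|\le\max_\Omega|F|\le3r^2\|a\|\|b\|.
$$

By Montel's theorem, $f_t(1)$ converges along some sequence $t\to\infty$ to a holomorphic function $f_\infty(a,b)$ with the same bound. For Hermitian $a,b$, convergence of the diffusion to equilibrium gives $f_\infty\mathcal Z=\int Fe^F\,du$. By holomorphy, this identity holds on the whole domain. It states that

$$
s\,\partial_s\mathcal Z(sa,b)=f_\infty(sa,b)\,\mathcal Z(sa,b).
$$

Since $\mathcal Z(0,b)=1$, we obtain $\mathcal Z=e^\Phi$ with $\Phi=\int_0^1f_\infty(sa,b)\,ds/s$ and $|\Phi|\le r^2/8$. ∎
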